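# Exact Recovery from Non-Convergent Training in a Solvable High-Dimensional GAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be recovered from the whole training history of the single-layer GAN of Wang, Hu and Lu, with constant learning rates and in the high-dimensional limit. The answer reverses the roles of its successful and oscillating phases. For any number of features and along every trajectory, the noise accumulated in suitable time-integrated second moments of the weights stays bounded. As a consequence, a generator that keeps moving yields a consistent estimator by averaging, whereas a generator that freezes generically retains an error that no averaging removes. For one feature we locate the transition exactly. A global Lyapunov function shows that every trajectory converges under the known local stability condition. Beyond that threshold, the averaged generator recovers the feature from almost every initial state.

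## 1 Introduction

The iterates of a generative adversarial network (GAN) [1] often cycle instead of converging, and in practice one reports a time average of the generator's weights [2]. The benefit is understood for bilinear and convex-concave games, where the uniform average approaches an equilibrium [2, 3]. Much less is known for non-convex games in which gradient noise acts in many directions at once.

Wang, Hu and Lu [4] introduced a model in which this noise can be followed exactly. As the dimension grows, the overlaps between the weights obey an ordinary differential equation (ODE), and individual weights obey a stochastic differential equation (SDE). A local stability analysis identifies a successful phase, in which training stops near the true features. When the noise is too weak, training oscillates. Bond and Doğan extended the model to multi-feature discriminators [5] and obtained the local stability criterion for general latent second moments [6]. These works judge training by its current iterate. We ask instead: *in which phase does the training history determine the true features?*

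It does so when training fails to settle. We make three contributions.

- We prove that noise does not accumulate in the time-integrated weights. The bound needs no knowledge of the attractor. It leads to a necessary and sufficient condition for each feature to be recovered exactly.
- For any number of features, we show that the averaged generator is consistent whenever the generator keeps moving. An explicit inequality guarantees this for almost every initial state.
- For one feature with matched variances, we prove that the local stability threshold of [4] is a global threshold. Averaging fails on the stable side and succeeds on the unstable side.

Iterate averaging is classical in stochastic approximation [7]. Wei, Damian and Lee [8] use the leading eigenvector of a time-averaged second moment for Langevin dynamics, and our estimators have the same form. Feizi et al. [9] give a global Lyapunov function for a different quadratic GAN, with full rank and no gradient noise. Our proofs borrow Datko's passage from square summability to exponential decay [10], and the use of volume expansion to rule out convergence in games [11].

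Section 2 describes the model and the estimators. Section 3 analyzes the averaged weights along an arbitrary trajectory. Section 4 determines when trajectories freeze, and Section 5 concludes. Complete proofs are in the Supplementary Materials.

## 2 Formulations

We use Example 1 of [4], with its norm constraints imposed by normalization as in [6].

**Model for the real data.** Real samples are $y=Uc+\sqrt{\eta_T}\,a\in\mathbb R^n$. The features $u_1,\dots,u_d$ are the orthonormal columns of $U$, and $a$ is a standard Gaussian vector.

**The GAN model.** Fake samples are $\tilde y=V\tilde c+\sqrt{\eta_G}\,\tilde a$, where $V$ has unit columns $v_1,\dots,v_d$ and $\tilde a$ is standard Gaussian. The discriminator is a unit vector $w$, and the payoff is $\frac12(y^\top w)^2-\frac12(\tilde y^\top w)^2$.

**The training algorithm.** Each step draws a fresh real sample $y$ and two fresh fake samples $\tilde y,\tilde y'$. It sets

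$$
w_{k+1}\propto w_k+\tfrac{\tau}{n}\big(yy^\top-\tilde y\tilde y^\top\big)w_k,\qquad
v_{j,k+1}\propto v_{j,k}+\tfrac{\tilde\tau}{n}\,\tilde c_j'\,(\tilde y'^\top w_k)\,w_k, \tag{1}
$$

where $\propto$ denotes normalization to unit length and $\tau,\tilde\tau>0$. Time $t$ refers to step $\lfloor nt/\tau\rfloor$. We write

$$
\alpha=\tilde\tau/\tau,\qquad \sigma=\tau(\eta_T^2+\eta_G^2)/2 .
$$

**The averaged weights.** With $r_j=v_j^\top w$, define

$$
G_T=\int_0^T\sum_{j=1}^d r_j^2\,v_jv_j^\top\,dt,\qquad D_T=\int_0^T ww^\top dt .
$$

Both matrices are computed outside the training loop. The mean gradient of column $j$ is proportional to $r_jw$, so $G_T$ counts a column only while it is being trained. Second moments are used because the weights may change sign during an oscillation.

Let $\Pi=I-UU^\top$. The *error* of a unit vector $x$ is $|\Pi x|^2$. We write w.h.p. for "with probability tending to one as $n\to\infty$ with $T$ fixed". An estimator is *consistent* if its error is w.h.p. at most $\varepsilon_T$, for deterministic numbers $\varepsilon_T\to0$.

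## 3 Dynamics of the Averaged GAN

**Definition 1.** The *macroscopic state* is the Gram matrix $M$ of $X=[U,V,w]$. Its blocks are $P=U^\top V$, with columns $p_j$, together with $q=U^\top w$, $r=V^\top w$ and $S=V^\top V$.

We make two assumptions throughout.

**(A.1)** All latent and noise vectors are independent. The vectors $c,\tilde c$ have fixed centered laws with finite moments of all orders and positive definite diagonal covariances $\Lambda,\tilde\Lambda$. Also $\sigma>0$.

**(A.2)** The initial state is independent of these vectors, and its Gram matrix converges in probability to a deterministic matrix $M_0\succ0$.

The admissible $M_0$ form a bounded open set $\mathcal M$, with coordinates $P,q,r,(S_{ij})_{i<j}$. "Almost every" refers to Lebesgue measure on $\mathcal M$.

### 3.1 Correlations between different times

In our unit of time, the ODE of [4] is

$$
\begin{aligned}
\dot p_j&=\alpha\tilde\Lambda_jr_j(q-r_jp_j),\\
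\dot q&=\Lambda q-P\tilde\Lambda r+hq,\\
\dot r_j&=[P^\top\Lambda q-S\tilde\Lambda r]_j+hr_j+\alpha\tilde\Lambda_j(1-r_j^2)r_j,\\
\dot S_{ij}&=\alpha\tilde\Lambda_ir_i(r_j-r_iS_{ij})+\alpha\tilde\Lambda_jr_j(r_i-r_jS_{ij}),
\end{aligned}\tag{2}
$$

where

$$
h=r^\top\tilde\Lambda r-q^\top\Lambda q-\nu,\qquad
\nu=\sigma+\tfrac\tau2\big(\eta_T\,q^\top\Lambda q+\eta_G\,r^\top\tilde\Lambda r\big)\ge\sigma .
$$

The corresponding SDE is

$$
d\hat v_j=\alpha\tilde\Lambda_jr_j(\hat w-r_j\hat v_j)\,dt,\qquad
d\hat w=\big(\hat u^\top\Lambda q-\hat v^\top\tilde\Lambda r+h\hat w\big)dt+\sqrt{2\nu}\,dB_t . \tag{3}
$$

Only its second moments matter here. We start $\hat X_t=(\hat u,\hat v_t,\hat w_t)$ from $\mathcal N(0,M_0)$, independently of the Brownian motion $B$. The following routine extension of the limit theorems in [4, 6] is our link to the algorithm.

**Proposition 1.** *The solution $M_t$ of (2) remains in $\mathcal M$ for all $t\ge0$. For all $t,t'\ge0$, the matrix $X_t^\top X_{t'}$ produced by (1) converges in probability to $\mathbb E\hat X_t\hat X_{t'}^\top$. For $t=t'$ this limit is $M_t$.*

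From now on, $P,q,r,S$ denote the solution of (2), except in the definition of $G_T$.

### 3.2 Noise does not accumulate

**Theorem 1.** *There is a constant $C_0$, depending on the model parameters but not on $M_0$ or $T$, such that w.h.p.*

$$
\|\Pi(G_T+D_T)\Pi\|\le C_0 . \tag{4}
$$

*Consequently, every unit eigenvector of $G_T$ or $D_T$ with eigenvalue $\theta>0$ has error at most $C_0/\theta$.*

The trace of the matrix in (4) can grow linearly in $T$. The theorem says that this noise keeps moving into new directions. A large eigenvalue, which the user can observe, therefore certifies its eigenvector.

We briefly describe the proof. The noise part of (3) is a linear system whose coefficients come from an unknown trajectory of (2). Its variance is bounded because the weights have unit norm. We upgrade this to a bound on its gain as an operator on $L^2$. The difficulty is that the columns can be active on very different time scales, and we handle this by induction on their number.

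### 3.3 Which features can be recovered

**Definition 2.** A *linear read-out* is a unit vector $x=\int_0^T[V_t,w_t]\,c_t\,dt$. The coefficients may depend on the entire run, provided their $L^2$ norm is bounded in probability as $n\to\infty$.

Normalized uniform and exponential averages of non-vanishing norm are examples. So are the leading eigenvectors of $D_T$ and, unless $r\equiv0$, of $G_T$. Define

$$
\mathcal L=\Big\{\ell:\int_0^\infty q_\ell^2\,dt=\infty\Big\}.
$$

**Theorem 2.**

*(a) Suppose the $\Lambda_\ell$ are distinct. As $n\to\infty$ and then $T\to\infty$, the distance between the projection onto the leading $|\mathcal L|$ eigenvectors of $D_T$ and the projection onto $\operatorname{span}\{u_\ell:\ell\in\mathcal L\}$ tends to zero in probability.*

*(b) For every $\ell$, every linear read-out satisfies*

$$
(u_\ell^\top x)^2\le K_\ell(T)\,|\Pi x|^2+o_{\mathbb P}(1),\qquad
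K_\ell(T)=K_\ell(0)+\int_0^T\frac{\Lambda_\ell^2q_\ell^2}{2\nu}\,dt, \tag{5}
$$

*where $K_\ell(0)<\infty$ depends only on $M_0$.*

The features in $\mathcal L$ are thus recovered exactly. Every other feature stays a fixed angle away from all linear read-outs, however large $T$ is. Once the discriminator has been fooled about a feature, further samples cannot close that gap. Inequality (5) also shows that no linear read-out has error $o(1/T)$.

## 4 Global Stability Analysis of the ODE for the Macroscopic States

We now determine which trajectories keep collecting information. In this section we also assume

**(A.3)** $\alpha\le1$, $\ \tau\eta_G\le2$, and $\Lambda_1>\dots>\Lambda_d>\sigma$.

The inequality $\Lambda_d>\sigma$ is the condition of [4] that each feature lies above the noise level.

**Definition 3.** The *activity* of the generator is $\mathcal A_T=\int_0^T|r|^2dt$. Training *freezes* if $\mathcal A_\infty<\infty$.

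**Theorem 3.**

*(a) For every $M_0$, if training does not freeze, then $\mathcal L\ne\emptyset$ and the leading eigenvector of $G_T$ is consistent.*

*(b) If training freezes, then $M_t$ converges to a fixed point. For almost every such $M_0$, we have $\mathcal L=\emptyset$ and no linear read-out is consistent.*

*(c) Suppose that*

$$
\Theta:=\operatorname{tr}\Lambda-(1-\alpha)\operatorname{tr}\tilde\Lambda-2d\sigma>0 . \tag{6}
$$

*Then for almost every $M_0$, training does not freeze and the leading eigenvector of $D_T$ has error $O(1/T)$.*

Consider the parameters that illustrate oscillating training in Figure 1 of [4]: $\Lambda=\tilde\Lambda=\operatorname{diag}(5,3)$, $\tau=0.2$, $\tilde\tau=0.04$ and $\eta_T=\eta_G=1$. They satisfy (A.3) and give $\Theta=0.8$. For these parameters, the averaged generator is consistent from almost every initial state.

For $d=1$ and $\tilde\Lambda=\Lambda$, condition (6) reads $\alpha\Lambda>2\sigma$. It is the exact complement of the local stability condition for successful training in [4, Claim 1]. Local stability leaves open the possibility of limit cycles elsewhere in the state space. The next theorem excludes them.

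**Theorem 4.** *Let $d=1$ and $\tilde\Lambda=\Lambda$.*

*(a) If $\alpha\Lambda<2\sigma$, training freezes for every $M_0$. For almost every $M_0$ there is $\varepsilon>0$, independent of $T$, such that every linear read-out has error at least $\varepsilon$ w.h.p. If the law of $(u_1,v_{1,0},w_0)$ is rotation invariant, the same bound holds for every estimator, linear or not, computed from the weights at finitely many fixed times.*

*(b) If $\alpha\Lambda>2\sigma$, then $\mathcal A_T\to\infty$ for almost every $M_0$, and the leading eigenvector of $G_T$ has error $O(1/\mathcal A_T)$.*

*(c) If $\alpha\le\frac1{20}$ and $2\alpha^2\Lambda\le\sigma<\alpha\Lambda/2$, that error is $O(1/T)$ for almost every $M_0$.*

*(d) Suppose that $M_t$ approaches a limit cycle on which $P$ has nonzero mean. Then the plain average $\int_0^Tv_1\,dt$, normalized to unit length, has error $O(1/T)$.*

Added noise can stabilize training, as observed in [4]. Theorem 4 shows that it does so globally, and that the noise level which stabilizes training is the level at which averaging ceases to be consistent.

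## 5 Conclusion

In this model, a generator that freezes generically stops with a finite amount of information about the features. A generator that keeps moving renews its noise while its signal persists, and averaging separates the two. For one matched feature, the boundary between these behaviors is $\alpha\Lambda=2\sigma$.

As in [4], we let $n\to\infty$ before $T\to\infty$, so the results concern sample sizes proportional to $n$. The initial overlaps may be arbitrarily small, but independent random initialization gives the fixed point $M_0=I$. We have not treated the boundary case $\alpha\Lambda=2\sigma$. For $d\ge2$, condition (6) makes $\mathcal L$ nonempty for almost every $M_0$, but we do not determine which features it contains.

# Supplementary Materials

Section S-I proves Proposition 1. Sections S-II to S-V prove Theorems 1 to 4 in order.

*Notation.* For a matrix, $\|\cdot\|$ is the spectral norm. For a function of time, it is the $L^2$ norm on the interval under discussion. Constants $C,c>0$ may change between lines and never depend on that interval. We often use Barbalat's lemma in two forms: a Lipschitz function in $L^2(0,\infty)$ tends to zero, and a convergent function with bounded second derivative has derivative tending to zero.

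## S-I The limiting correlations

The linear system underlying (3) is

$$
\dot\xi_j=\alpha\tilde\Lambda_jr_j(\omega-r_j\xi_j),\qquad
\dot\omega=-\sum_j\tilde\Lambda_jr_j\xi_j+h\omega+\phi . \tag{S-1}
$$

We abbreviate it as $\dot x=A_tx+e\phi$, where $x=(\xi,\omega)$ and $e$ is the last coordinate vector. Let $\Phi(t,s)$ be its transition matrix. The last coordinate carries the index $w$.

**Proof of Proposition 1.** While the solution of (2) exists, the second moments of (3) satisfy a linear ODE. By substitution, $M_t$ solves the same ODE, so $M_t=\mathbb E\hat X_t\hat X_t^\top$. This matrix has unit diagonal, so it is bounded and exists for all time.

Put $\hat x=(\hat v,\hat w)$ and $\hat x^\perp=\hat x-\mathbb E[\hat x\hat u^\top]\hat u$. Then

$$
d\hat x^\perp=A_t\hat x^\perp dt+e\sqrt{2\nu}\,dB_t .
$$

The covariance $N_t$ of $\hat x_t^\perp$ is the Schur complement of the block $I_d$ in $M_t$, and

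$$
N_t=\Phi(t,0)N_0\Phi(t,0)^\top+\int_0^t2\nu\,\Phi(t,s)ee^\top\Phi(t,s)^\top ds\succ0 . \tag{S-2}
$$

Hence $M_t\in\mathcal M$.

Now condition on the first $k$ steps, and let $b$ be a unit vector known at that time. Let $\Delta$ be the increment of $w$ in (1) before normalization. The variables $b^\top\Delta$, $w^\top\Delta$ and $|\Delta|^2$ are $O(1/n)$ in every $L^p$. With the empirical overlaps inserted,

$$
\mathbb E_k\Delta=\tfrac\tau n\big(U\Lambda q-V\tilde\Lambda r+(\eta_T-\eta_G)w\big),\qquad
\mathbb E_k|\Delta|^2=\tfrac{2\tau}n\nu+O(n^{-3/2}).
$$

The increment of $v_j$ has norm $O(1/n)$ in every $L^p$ and mean $\frac{\tilde\tau}n\tilde\Lambda_jr_jw$.

Expand the normalizing factors to first order. The event on which a factor is far from one has probability $O(n^{-p})$ for every $p$, and it is harmless because overlaps are bounded. For $x_k=[V_k,w_k]^\top b$ we get

$$
x_{k+1}-x_k=\tfrac\tau n\big(Ax_k+e\,b^\top U\Lambda q\big)+O(n^{-3/2})+\zeta_k, \tag{S-3}
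$$

where $\zeta_k$ is a martingale difference of size $O(1/n)$ in $L^2$.

First take $b$ to be a current column of $X$. The inner product of a generator increment with any other increment is $O(n^{-3/2})$, so the empirical Gram matrix has drift (2). Over $O(n)$ steps, the errors and martingale terms sum to $O(n^{-1/2})$. Gronwall's inequality gives convergence at equal times.

Next fix $b$ to be a column of $X_{t'}$, and apply (S-3) for $t\ge t'$. Gronwall's inequality gives convergence to the solution of a linear equation. The corresponding entries of $\mathbb E\hat X_t\hat X_{t'}^\top$ solve that equation with the same initial value. ∎

## S-II Proof of Theorem 1

The first equation of (S-1) gives $\frac d{dt}\xi_j^2\le\alpha\tilde\Lambda_j(\omega^2-r_j^2\xi_j^2)$. On any interval $[a,b]$, therefore,

$$
\sup|\xi_j|+\|r_j\xi_j\|\le C\big(|\xi_j(a)|+\|\omega\|\big). \tag{S-4}
$$

**Lemma 1.** *Consider (S-1) on $[a,b]$ with arbitrary continuous coefficients satisfying $|r_j|\le1$ and $|h|\le H$. Suppose that*

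$$
\sup|x|\le L\|\phi\|\quad\text{whenever }x(a)=0. \tag{S-5}
$$

*Then every solution satisfies $\sup|x|+\|\omega\|\le C(|x(a)|+\|\phi\|)$, where $C$ depends only on $d,L,H,\alpha,\tilde\Lambda$.*

*Proof.* Hypothesis (S-5) passes to subintervals, by extending $\phi$ by zero.

Given $x(a)$, put $\omega^0(t)=\omega(a)e^{a-t}$. Let $\xi^0$ solve the first equation of (S-1) with input $\omega^0$ and initial value $\xi(a)$. By (S-4), the pair $(\xi^0,\omega^0)$ solves (S-1) with a forcing of norm at most $C|x(a)|$. Subtracting this solution proves the bound on $\sup|x|$, and in particular $\|\Phi(t,s)\|\le C$ for $s\le t$. It also shows that, on any interval, it suffices to bound $\|\omega\|$ for zero initial data.

We proceed by induction on $d\ge0$.

*Step 1: intervals on which some column is nearly inactive.* Call an interval *short* if $\|r_j\|\le\epsilon$ on it for some $j$, with $\epsilon$ chosen below. For $d=0$, call it short if its length is at most one. In that case the conclusion on short intervals is immediate.

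Let $d\ge1$, and work on a short interval with zero initial data. Delete coordinate $j$ to obtain a reduced system. Let $C'$ be the constant supplied by induction when (S-5) holds with $2L$, maximized over the deleted coordinate.

A reduced solution with forcing $\phi$, completed by $\xi_j$, solves the full system with forcing $\phi+\tilde\Lambda_jr_j\xi_j$. By (S-4),

$$
\|\tilde\Lambda_jr_j\xi_j\|\le C_1\epsilon\|\omega\|.
$$

Choose $\epsilon=1/(2C_1C')$.

Let $L'(t)$ be the best constant in (S-5) for the reduced system up to time $t$. It is continuous and starts at zero. As long as $L'(t)\le2L$, induction gives $\|\omega\|\le C'\|\phi\|$. Hypothesis (S-5) for the full system then gives $L'(t)\le3L/2$. By continuity, $L'\le2L$ on the whole short interval.

Conversely, a full solution solves the reduced system with forcing $\phi-\tilde\Lambda_jr_j\xi_j$. Hence $\|\omega\|\le C'\|\phi\|+\frac12\|\omega\|$. This proves the lemma on short intervals.

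*Step 2: decay across consecutive intervals.* Choose $a=t_0<\dots<t_K\le b$ so that $\min_j\|r_j\|=\epsilon$ on each window $[t_{i-1},t_i]$, and so that $[t_K,b]$ is short. Each window has length at least $\epsilon^2$. For $d=0$, use windows of length one.

Fix $k$ and a unit vector $\psi(t_k)$, and put $\psi(s)=\Phi(t_k,s)^\top\psi(t_k)$. By duality, (S-5) gives $\|\psi_w\|\le L$ on $[a,t_k]$. The adjoint equations are

$$
-\dot\psi_j=-\tilde\Lambda_jr_j(\alpha r_j\psi_j+\psi_w),\qquad
-\dot\psi_w=\alpha\sum_j\tilde\Lambda_jr_j\psi_j+h\psi_w .
$$

The argument for (S-4), run backward, gives $\|r_j\psi_j\|\le C$. Hence $\|\dot\psi_w\|\le C$. The Sobolev inequality on each window gives $\sum_{i\le k}\psi_w(t_i)^2\le C$.

Variation of constants and the Cauchy–Schwarz inequality give

$$
|\psi_j(t_{i-1})|\le e^{-\alpha\tilde\Lambda_j\epsilon^2}|\psi_j(t_i)|+C\|\psi_w\|_{L^2(t_{i-1},t_i)} .
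$$

Thus $\sum_{i\le k}\psi_j(t_i)^2\le C$ as well, and so $\sum_{i\le k}\|\Phi(t_k,t_i)\|^2\le C$. It follows that

$$
(k-i+1)\|\Phi(t_k,t_i)\|^2\le\sum_{l=i}^k\|\Phi(t_k,t_l)\|^2\,\|\Phi(t_l,t_i)\|^2\le C .
$$

A fixed number of windows therefore contracts by a factor $1/2$. Consequently $\|\Phi(t_k,t_i)\|\le Ce^{-c(k-i)}$.

For $x(a)=0$ we now obtain

$$
|x(t_k)|\le C\sum_{1\le i\le k}e^{-c(k-i)}\|\phi\|_{L^2(t_{i-1},t_i)} .
$$

Young's inequality gives $\sum_k|x(t_k)|^2\le C\|\phi\|^2$. Apply Step 1 on each window and on $[t_K,b]$, and sum the squares. ∎

**Proof of Theorem 1.** Since $N_t\preceq(d+1)I$ and $\nu\ge\sigma$, formula (S-2) implies (S-5) with $L^2=(d+1)/(2\sigma)$.

Let $Y$ be any random variable with $\mathbb EY^2=1$. By the Itô isometry, $\mathbb E[Y\int f\,dB]=\int f\zeta\,dt$ for all deterministic $f$, for some $\zeta$ with $\|\zeta\|\le1$. Hence $x(t)=\mathbb E[Y\hat x_t^\perp]$ solves (S-1) with $\phi=\sqrt{2\nu}\,\zeta$ and $|x(0)|^2\le d+1$. Lemma 1 and (S-4) give

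$$
\int_0^T\Big(\mathbb E[Y\hat w^\perp]^2+\sum_jr_j^2\,\mathbb E[Y\hat v_j^\perp]^2\Big)dt\le C . \tag{S-6}
$$

Write $\Pi(G_T+D_T)\Pi=\mathcal Y\mathcal Y^*$, where

$$
\mathcal Yc=\int_0^T\Pi\Big(c_ww+\sum_jc_j(v_j^\top w)v_j\Big)dt,\qquad c\in L^2([0,T];\mathbb R^{d+1}).
$$

The kernel of $\mathcal Y^*\mathcal Y$ is bounded, and it converges pointwise in probability by Proposition 1. It therefore converges in Hilbert–Schmidt norm, in probability. The limit is the corresponding operator built from $\hat x^\perp$, whose norm is at most $C$ by (S-6). This proves (4) with $C_0=C+1$.

Finally, an eigenpair $(\theta,x)$ of either matrix satisfies $\theta xx^\top\preceq G_T+D_T$. Hence $\theta|\Pi x|^2\le C_0$. ∎

## S-III Proof of Theorem 2

**Part (a).** Fix a unit vector $a\in\mathbb R^d$. On $[0,T]$, put

$$
f_k=a^\top\Lambda^kq,\qquad b_k=1+\|f_k\|,\qquad b=\max_{0\le k<d}b_k .
$$

The pair $(P^\top\Lambda^ka,f_k)$ solves (S-1) with forcing $f_{k+1}$. By (S-4), $\|\dot f_k-f_{k+1}\|\le Cb_k$. The Cayley–Hamilton theorem gives $b_d\le Cb$, so $\|\dot f_k\|\le Cb$ for $k<d$.

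For $1\le k<d$, integration by parts yields

$$
\|f_k\|^2\le\int_0^Tf_k\dot f_{k-1}\,dt+Cb_kb_{k-1}\le Cb_{k-1}b .
$$

Thus $(b_k/b)^2\le Cb_{k-1}/b$. Descending from an index with $b_k=b$, we get $b\le Cb_0$.

The $\Lambda_\ell$ are distinct, so each $a_\ell q_\ell$ is a fixed linear combination of $f_0,\dots,f_{d-1}$. Hence

$$
|a_\ell|\,\|q_\ell\|\le C\big(1+\|a^\top q\|\big).
$$

It follows that the smallest eigenvalue of the $\mathcal L\times\mathcal L$ block of $\int_0^Tqq^\top dt$ tends to infinity. Since $U^\top D_TU$ converges to this integral, the leading $|\mathcal L|$ eigenvalues of $D_T$ diverge in the iterated limit.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. The compression of $D_T$ to $\{u_\ell:\ell\in\mathcal L\}^\perp$ therefore has norm at most $C_0+1+\sum_{\ell\notin\mathcal L}\int_0^\infty q_\ell^2\,dt$ w.h.p. The last step of the proof of Theorem 1 now shows that the components of these eigenvectors in that subspace vanish. This proves (a).

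**Part (b).** For deterministic $c$, put $Y=\int_0^Tc_t^\top\hat x_t\,dt$ and $\psi(s)=\int_s^T\Phi(t,s)^\top c_t\,dt$. Define $Y^\perp$ in the same way from $\hat x^\perp$, and let $z_\ell=\mathbb E[\hat u_\ell\hat x_0]$. Variation of constants in (3) gives

$$
\mathbb E[\hat u_\ell Y]=\psi(0)^\top z_\ell+\int_0^T\psi_w\Lambda_\ell q_\ell\,ds,\qquad
\mathbb E(Y^\perp)^2=\psi(0)^\top N_0\psi(0)+\int_0^T2\nu\psi_w^2\,ds . \tag{S-7}
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E[\hat u_\ell Y]^2\le K_\ell(T)\,\mathbb E(Y^\perp)^2,\qquad K_\ell(0)=z_\ell^\top N_0^{-1}z_\ell .
$$

The corresponding quadratic forms at finite $n$ converge in Hilbert–Schmidt norm, as in Section S-II. This gives (5), also for random $c$ of bounded norm. ∎

The same convergence justifies the examples after Definition 2. An eigenvector with eigenvalue $\theta$ has coefficients of norm at most $\theta^{-1/2}$, and the leading eigenvalue has a positive limit whenever the limiting kernel is nonzero.

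## S-IV Proof of Theorem 3

**Lemma 2.** *For every $M_0$ and $T$,*

$$
\frac\sigma d\,\mathcal A_T\le\int_0^Tq^\top\Lambda q\,dt-\frac12\log\det N_0 .
$$

*Proof.* Differentiating (S-2) gives

$$
\tfrac12\tfrac d{dt}\log\det N=(1-\alpha)r^\top\tilde\Lambda r-q^\top\Lambda q+\nu\big([N^{-1}]_{ww}-1\big).
$$

The number $1/[N^{-1}]_{ww}$ is the conditional variance of $\hat w$ given $\hat u,\hat v$. It is at most $1-r_j^2$ for each $j$, so the last term is at least $\sigma|r|^2/d$. Integrate, using $\alpha\le1$ and $\det N_T\le1$. ∎

We also need an energy identity. Let

$$
\mathcal E=\tfrac14\operatorname{tr}\big[(S\tilde\Lambda)^2\big]-\tfrac12\operatorname{tr}(P^\top\Lambda P\tilde\Lambda)+\tfrac\alpha2|\tilde\Lambda r|^2 .
$$

When we differentiate along (2), the terms containing $[P^\top\Lambda q-S\tilde\Lambda r]_j$ cancel. This leaves

$$
\dot{\mathcal E}=\alpha\sum_j\tilde\Lambda_j^2r_j^2\Big(p_j^\top\Lambda p_j-[S\tilde\Lambda S]_{jj}+h+\alpha\tilde\Lambda_j(1-r_j^2)\Big). \tag{S-8}
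$$

Finally, put $\mathcal S_T=\int_0^T\sum_jr_j^2|p_j|^2dt$. It is the limit of $\operatorname{tr}(U^\top G_TU)$, and $\mathcal S_T\le\mathcal A_T$.

**Lemma 3.** *If $\mathcal S_\infty<\infty$, then $r\in L^2$ and $M_t$ converges. Moreover, either $q\in L^2$, or the Jacobian of (2) at the limit has a positive eigenvalue.*

*Proof.* Each $r_jp_j$ lies in $L^2$ and tends to zero. The same is true of $\phi=P\tilde\Lambda r$.

By (A.3), $h\ge-\sigma-C|q|^2$ and $\Lambda_d>\sigma$. Whenever $|q|$ is small enough, therefore,

$$
\tfrac12\tfrac d{dt}|q|^2\ge c|q|^2-|q||\phi| . \tag{S-9}
$$

At late times, $|q|$ can cross any fixed small level only upward. Hence either $q\to0$ or $\liminf|q|>0$.

If $q\to0$, integrating (S-9) gives $q\in L^2$. Lemma 2 gives $r\in L^2$. Then $\dot P$ and $\dot S$ are integrable, and we are done. For the rest of the proof, assume $\liminf|q|>0$.

*Finite activity.* For $f=r_jp_j$, Barbalat's lemma gives $\dot f\to0$. Since

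$$
r_j\dot f=\dot r_jf+\alpha\tilde\Lambda_jr_j^3(q-f),
$$

we obtain $r\to0$. Thus $h\le-\sigma/2$ eventually. Because $[S\tilde\Lambda S]_{jj}\ge\tilde\Lambda_j$ and $\alpha\le1$, the bracket in (S-8) is then at most $\Lambda_1|p_j|^2-\sigma/2$. Since $\mathcal E$ is bounded, $r\in L^2$.

*Convergence.* The quotient $\lambda=q^\top\Lambda q/|q|^2$ satisfies

$$
\dot\lambda=2|(\Lambda-\lambda)q|^2/|q|^2+o(1).
$$

At late times it crosses any fixed level outside the spectrum of $\Lambda$ only upward, so it converges. Then $\dot\lambda\to0$. Hence $\lambda\to\Lambda_\ell$ for some $\ell$, and $q_i\to0$ for $i\ne\ell$.

The remaining coordinate stays away from zero and satisfies

$$
\dot q_\ell=q_\ell\big(\Lambda_\ell-\sigma-(1+\tau\eta_T/2)\Lambda_\ell q_\ell^2\big)+o(1).
$$

Thus $q_\ell\to q_*\ne0$ and $h\to-\Lambda_\ell$.

For $i\ne\ell$ we have $\dot q_i=(\Lambda_i-\Lambda_\ell+o(1))q_i-\phi_i$. Multiplying by $q_i$ and integrating gives $q_i\in L^2$. So $S$ and all rows of $P$ other than row $\ell$ converge. Finally, $\dot r\to0$ gives $P^\top\Lambda q\to0$, so row $\ell$ tends to zero.

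*Instability.* Let $\pi$ denote row $\ell$ of $P$, written as a column. A prime indicates that feature $\ell$ is deleted. The linearization at the limit contains the closed subsystem

$$
\begin{aligned}
\dot\pi&=\alpha q_*\tilde\Lambda r,\qquad \dot q'=(\Lambda'-\Lambda_\ell)q'-P'\tilde\Lambda r,\\
\dot r&=\Lambda_\ell q_*\pi+P'^\top\Lambda'q'-(S-\alpha)\tilde\Lambda r-\Lambda_\ell r .
\end{aligned}
$$

Eliminate $\pi$ and use the variables $(q',\tilde\Lambda r)$. A number $z>0$ is then an eigenvalue whenever the symmetric matrix

$$
\begin{pmatrix}
\Lambda'(\Lambda'-\Lambda_\ell-z)&-\Lambda'P'\\
-P'^\top\Lambda'&(z+\Lambda_\ell)\tilde\Lambda^{-1}+S-\alpha-\alpha\Lambda_\ell q_*^2/z
\end{pmatrix}
$$

is singular. This matrix has size $2d-1$. Its lower $d\times d$ block is negative definite for small $z$ and positive definite for large $z$. Its $d$-th eigenvalue therefore changes sign, and vanishes at some $z>0$. ∎

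**Proof of Theorem 3.**

(a) If $\mathcal A_\infty=\infty$, Lemma 2 gives $\mathcal L\ne\emptyset$ and Lemma 3 gives $\mathcal S_T\to\infty$. The leading eigenvalue of $G_T$ is at least $\mathcal S_T/d-o_{\mathbb P}(1)$. Apply Theorem 1.

(b) Convergence follows from Lemma 3. We use the following result [12, Theorem 2]: for a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point having an eigenvalue of modulus greater than one form a null set.

Apply it to the time-one map of (2), after cutting off the vector field outside a neighborhood of $\overline{\mathcal M}$. The second alternative in Lemma 3 occurs only on a null set. Otherwise $q\in L^2$. Summing (5) over $\ell$ then shows that every linear read-out has error at least

$$
\Big(1+\sum_\ell K_\ell(\infty)\Big)^{-1}-o_{\mathbb P}(1).
$$

(c) Direct differentiation shows that the divergence of (2) is $\Theta+O(|q|^2+|r|^2)$, uniformly on $\mathcal M$. The flow maps $\mathcal M$ injectively into itself, so Liouville's formula gives

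$$
\int_{\mathcal M}\exp\Big(\int_0^T\operatorname{div}(M_t)\,dt\Big)dM_0\le\operatorname{vol}(\mathcal M).
$$

By Markov's inequality and the Borel–Cantelli lemma, almost every $M_0$ satisfies $\int_0^T\operatorname{div}(M_t)\,dt\le2\log T$ for all large integers $T$. Hence $\int_0^T(|q|^2+|r|^2)dt\ge cT$ for large $T$. With Lemma 2, this gives

$$
\int_0^T|q|^2dt\ge cT\quad\text{for all large }T. \tag{S-10}
$$

Part (b) now excludes freezing outside a null set. The leading eigenvalue of $D_T$ is at least $cT/d-o_{\mathbb P}(1)$, and Theorem 1 gives the rate. ∎

## S-V Proof of Theorem 4

Rescale time so that $\Lambda=\tilde\Lambda=1$. This divides $\sigma$ and $\nu$ by $\Lambda$. Put

$$
\kappa=\tfrac\alpha2,\quad \delta=\nu-\kappa,\quad m=1-P^2,\quad s=q-Pr,\quad \rho=1-2r^2,
$$

and let $g=\det M=m(1-r^2)-s^2\in(0,1]$. Substituting $h=mr^2-2Prs-s^2-\nu$ into (2) gives

$$
\begin{aligned}
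\dot P&=\alpha rs,\qquad \dot r=Ps\rho-r\beta,\\
\dot s&=Pr\big(m-\alpha(1-r^2)\big)+(m+h-\alpha r^2)s,\\
\dot g&=2g\big((m-\alpha)r^2-s^2-2Prs\big)+2\nu(s^2+mr^2),
\end{aligned}\tag{S-11}
$$

where

$$
\beta=\nu+s^2+(m-\alpha)(1-r^2)=\delta+2s^2+g-\kappa\rho .
$$

Since $\dot m=-4\kappa Prs$, the factor $e^{-m/\kappa}$ removes the terms containing $Prs$:

$$
\begin{aligned}
\tfrac d{dt}\big(\rho e^{-m/\kappa}\big)&=4r^2\beta e^{-m/\kappa},\\
\tfrac12\tfrac d{dt}\log\big(ge^{-m/\kappa}\big)&=(m-\alpha)r^2-s^2+\nu\,\frac{s^2+mr^2}{g}.
\end{aligned}\tag{S-12}
$$

### S-V.1 A global Lyapunov function

Assume $\alpha<2\sigma$, so that $\delta\ge\delta_0:=\sigma-\kappa>0$. When $\rho\le0$, we have $r^2\ge\frac12$ and $\beta\ge\delta_0$. By (S-12), $\rho$ becomes positive in finite time and stays positive. From then on, define

$$
J=m-\kappa\log\rho,\qquad \gamma=g/\rho,\qquad b=\delta/\rho+\gamma-\kappa .
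$$

Subtracting the logarithmic derivatives in (S-12) gives

$$
\frac{\dot\gamma}{2\gamma}=(\nu-\gamma)\frac{s^2+mr^2}g-\frac{2\delta r^2}\rho .
$$

Using $m=2(g+s^2)/(1+\rho)$, we obtain

$$
-\frac{\dot J}{4\kappa}=r^2b+\frac{2r^2s^2}\rho,\qquad
\frac{(1+\rho)\dot\gamma}{4\gamma}=-r^2b+\frac{(\nu-\gamma)s^2}g . \tag{S-13}
$$

The term $r^2b$ has no definite sign, but it enters the two equations with opposite signs. We combine them as follows. Put $\bar\gamma=\min(\gamma,\kappa)$ and

$$
F(z)=\frac{2\bar\gamma z}{1+z}-\kappa\log z,\qquad z>0 .
$$

Since $(1+z)^2\ge4z$, we have $F'(z)\le-\kappa/(2z)$. Also $J\ge F(\rho)+2s^2/(1+\rho)$, with equality when $\gamma\le\kappa$. There is thus a unique $z\in(0,\rho]$ with $F(z)=J$. Our Lyapunov function is

$$
\mu=\frac{2\bar\gamma z}{1+z}\in(0,\kappa].
$$

It is locally Lipschitz in time.

**Lemma 4.** *For almost every $t$ at which $\rho>0$,*

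$$
\tfrac d{dt}\log\mu\ge\delta_0\big(r^2\mathbf 1_{\gamma\ge\kappa}+s^2\mathbf 1_{\gamma<\kappa}\big).
$$

*Proof.* Differentiating $J=\mu+\kappa\log(2\bar\gamma/\mu-1)$ gives

$$
\Big(\frac{\kappa(1+z)}\mu-1\Big)\frac{\dot\mu}{4\kappa}=Z,\qquad
Z:=-\frac{\dot J}{4\kappa}+\frac{(1+z)\dot{\bar\gamma}}{4\bar\gamma}.
$$

The factor in parentheses lies in $(0,2\kappa/\mu]$. Therefore $\dot\mu/\mu\ge2Z$ whenever $Z\ge0$.

Almost everywhere on $\{\gamma\ge\kappa\}$, we have $\dot{\bar\gamma}=0$ and $b\ge\delta_0$. There $Z\ge\delta_0r^2$.

On $\{\gamma<\kappa\}$, put $\vartheta=(1+z)/(1+\rho)\in[\frac12,1]$. By (S-13),

$$
Z=\frac{2r^2s^2}\rho+(1-\vartheta)r^2b+\vartheta\,\frac{(\nu-\gamma)s^2}g .
$$

The bound on $F'$ gives

$$
\frac{2s^2}{1+\rho}=F(z)-F(\rho)\ge\frac{\kappa(\rho-z)}{2\rho},
\qquad\text{so}\qquad
\kappa(1-\vartheta)\le\frac{4\rho s^2}{(1+\rho)^2}\le s^2 .
$$

Since $b\ge-\kappa$, the middle term of $Z$ is at least $-r^2s^2$, and the first term absorbs it. The last term is at least $\delta_0s^2/2$. ∎

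### S-V.2 Part (a)

Since $\mu\le\kappa$, the right side of the inequality in Lemma 4 is integrable. As $|r|,|s|\le1$, it follows that $rs\in L^2$ and $rs\to0$.

*The overlap $r$ tends to zero.* Every orbit in the $\omega$-limit set is bounded, analytic and defined for all real times. It satisfies $rs\equiv0$, so $r\equiv0$ or $s\equiv0$ on it.

Suppose that $s\equiv0$ and $r\not\equiv0$. By (S-11), $P$ is constant and $\dot r=-r\beta$, so $r$ never vanishes. The equation for $s$ forces $m=1$ or $m=\alpha(1-r^2)$. In both cases $\beta\ge\nu-\alpha/4\ge\delta_0$. Then $r$ is unbounded backward in time, a contradiction. Hence $r\to0$.

*The activity is finite.* We now have $J-m\to0$ and $\beta\ge\sigma+m-\alpha-o(1)$. Put $m_1=\kappa-\delta_0/2$. At late times,

$$
J\ge m_1\quad\Longrightarrow\quad\dot J=-4\kappa r^2\beta/\rho\le-\kappa\delta_0r^2 .
$$

If $J\ge m_1$ at all late times, then $r\in L^2$.

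Otherwise $m\le J\le m_1<\kappa$ from some time on. Then $\gamma\le m/\rho<\kappa$ eventually, and Lemma 4 gives $s\in L^2$. By (S-11),

$$
\tfrac d{dt}(rs)=P\big(m-\alpha(1-r^2)\big)r^2+O(s^2+|rs|).
$$

Here $P^2\ge\frac12$, and eventually $m-\alpha(1-r^2)\le-\kappa/2$. The coefficient of $r^2$ thus has a fixed sign and stays away from zero. Integration gives $r\in L^2$ in this case too.

So every trajectory freezes. Theorem 3(b) and its proof give the claim about linear read-outs.

*Arbitrary estimators.* Discard a null set of initial states, so that $K=K_1(\infty)<\infty$ and $r\not\equiv0$. Fix times $0\le t_1<\dots<t_p$, and let $\mathcal W$ be the span of the weights at these times. Formula (S-7) also holds for $Y=\sum_ic_i^\top\hat x_{t_i}$, with

$$
\psi(t)=\sum_{t_i\ge t}\Phi(t_i,t)^\top c_i .
$$

If $Y=0$, then $\psi(0)=0$ and $\psi_w=0$ almost everywhere. On the last interval, the adjoint equations give $r\psi_1\equiv0$, with $\psi_1$ a constant multiple of a positive function. Since $r$ is analytic and not identically zero, $c_p=0$. Continuing backward, and using $\psi(0)=0$ if $t_1=0$, we find that all $c_i$ vanish.

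The limiting Gram matrix of these weights is therefore invertible. By Proposition 1 and (S-7), the projection of $u_1$ onto $\mathcal W$ has squared norm at most $K/(1+K)+o_{\mathbb P}(1)$.

The algorithm commutes with rotations. Given these weights, the component of $u_1$ in $\mathcal W^\perp$ thus has a rotation-invariant law. Its inner product with any unit estimator is $O_{\mathbb P}(n^{-1/2})$. The error is at least $1/(1+K)-o_{\mathbb P}(1)$, and we may take $\varepsilon=1/(2+2K)$. ∎

### S-V.3 Parts (b), (c) and (d)

**(b)** Theorem 3(c) gives $\mathcal A_T\to\infty$. For $d=1$, the bracket in (S-8) equals

$$
P^2-(1-\alpha)(1-r^2)-q^2-\nu\le P^2-\sigma .
$$

Hence $\mathcal S_T\ge\sigma\mathcal A_T-C$, and Theorem 1 gives the rate.

**(c)** Put $m_0=\alpha^2/(2\sigma)\in(\alpha,\frac14]$ and $W=\max(g,\rho)\,e^{-m/\kappa}$. We first show that $W$ is nondecreasing while $m_0\le m\le\frac12$.

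Where $\rho\ge g$, this follows from (S-12) and $\beta\ge\sigma$. Where $g\ge\rho$, we have $s^2\le mr^2-(1-m)g$. The second line of (S-12) is then at least

$$
(1-m)g+\frac{\sigma mr^2}g-\alpha r^2\ge|r|\Big(2\sqrt{\sigma m(1-m)}-\alpha\Big)\ge0 .
$$

Next, (S-11) gives $\dot g\ge-4g+2\sigma m$. Since $s^2\le m(1-r^2)$, it also gives $|\frac d{dt}\sqrt m|\le\alpha/2\le\sqrt{m_0}/2$. If $m=m_0$ at a time $t\ge1$, then $m\ge m_0/4$ on $[t-1,t]$. Therefore

$$
g(t)\ge\frac{\sigma m_0}{8}(1-e^{-4})\ge\frac{\alpha^2}{17}.
$$

By the monotonicity of $W$, a passage of $m$ from $m_0$ to $\frac12$ after time $1$ would imply $1\ge\frac{\alpha^2}{17}e^{1/(2\alpha)}$. This is false for $\alpha\le\frac1{20}$.

A trajectory with infinite activity has $m<m_0$ at some time $t\ge1$, since otherwise the first line of (S-12) would give $r\in L^2$. From that time on $P^2>\frac12$, and $P$ keeps its sign. Integrating

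$$
\tfrac d{dt}(qr)=Pq^2+O(|qr|+r^2)
$$

gives $\int_0^Tq^2dt\le C(1+\mathcal A_T)$, with $C$ depending on the trajectory. By (S-10), $\mathcal A_T\ge cT$ for almost every $M_0$ and all large $T$. Apply (b).

**(d)** On a limit cycle $r\not\equiv0$, since otherwise $P$ would be constant and $q$ would solve a scalar autonomous equation. Hence $\int_t^{t+L}r^2\ge c$ for some $L$ and all large $t$.

The first equation of (S-1) is then exponentially stable, so $\|\xi_1\|\le C(|\xi_1(0)|+\|\omega\|)$, with $C$ depending on the trajectory. The proof of Theorem 1 therefore applies without the weight $r^2$. It gives, w.h.p.,

$$
\Big|\Pi\,\frac1T\int_0^Tv_1\,dt\Big|^2\le\frac CT .
$$

The component of this average along $u_1$ converges to $\frac1T\int_0^TP\,dt$ as $n\to\infty$. That quantity tends to the mean of $P$ on the cycle, which is nonzero. Normalizing proves the claim. ∎
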